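# Naive Bayes Classifiers over Missing Data: The Approximation Threshold of Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker erases cells of a training set so that none of $k$ test points remains certifiably robust for the Naive Bayes Classifier (NBC). Bian, Ouyang, Fan and Koutris proved that minimizing the number of erased cells is NP-hard and proposed a heuristic. We determine how well the minimum can be approximated in polynomial time. With $m$ labels, the best possible ratio is
$$\Theta\!\left(\log k\cdot\log\Big(2+\frac{\min\{k,m\}}{\log k}\Big)\right).$$
This is $\Theta(\log k)$ for up to $O(\log k)$ labels and $\Theta(\log^2k)$ for $k^{\Omega(1)}$ labels. The upper bound is unconditional. The lower bound holds even for binary features. It assumes $\mathbf P\ne\mathbf{NP}$ when $m$ is polylogarithmic in $k$, and the Exponential Time Hypothesis (ETH) in general.

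## 1 Introduction

Training data often has gaps, and repairing them is costly. Repair can be skipped for a test point that is *certifiably robust*, meaning that all completions of the data lead to the same prediction. Bian et al. (2024) measure the fragility of this property for NBC by the least number of cells whose erasure destroys it. They compute this number efficiently for one test point and prove NP-completeness for many. For many test points, they suggest taking the union of optimal single-point attacks. Their results leave a quantitative question:

> *How close to the smallest attack can an efficient algorithm come?*

The union can be far from optimal.

**Example 1.1.** There is a dataset with $k\ge2$ test points in which each point can be made non-robust by erasing one cell, but only in a label that is useless against the other points. Erasing two cells in one further label makes all the points non-robust. The union has $k$ cells, while the optimum is $2$. Section 4.1 gives the construction.

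The union never costs more than $k$ times the optimum, so its worst-case ratio is $\Theta(k)$. We therefore consider the following problem.

**Approximate Poisoning Problem:** Find, or estimate the size of, a nearly smallest set of cells whose erasure makes all given test points certifiably non-robust.

Estimation also matters to a defender, since a lower bound on the optimum certifies that no smaller attack succeeds on all the points.

**Contributions.** For $k,m\ge2$, with logarithms to base $2$, let
$$\rho(k,m)=\log k\cdot\log\Big(2+\frac{\min\{k,m\}}{\log k}\Big).$$

- We give a polynomial-time $O(\rho(k,m))$-approximation for arbitrary datasets (Theorem 3.1). The estimate is deterministic, and the attack is found by randomized rounding.
- We prove a matching lower bound for every growth rate of $m$ (Theorem 4.1). In particular, under ETH, poisoning with many labels is harder to approximate than Set Cover on $k$ elements by a full logarithmic factor.

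## 2 Preliminaries

**Data Model.** A complete dataset $\mathcal D$ has $n\ge2$ rows, $d$ features (columns) and $m$ labels. Label $l$ has $N_l\ge1$ rows. For a test point $t$, let $E_{l,j}$ count the rows of label $l$ with value $t_j$ in column $j$.

**Naive Bayes Classifier.** NBC predicts the label with the largest support
$$S(l\mid t)=\frac{N_l^{1-d}}{n}\prod_{j=1}^dE_{l,j}.$$
As in the decision algorithm of Bian et al., a tie counts as non-robust. We discard test points whose top support is already tied, and write $p=p(t)$ for the predicted label.

**Missing Values and Certifiable Robustness.** Let $X$ be a set of cells replaced by `NULL`. As in the support formulas of Bian et al., each missing cell may be filled so as to agree or to disagree with $t$. Within column $j$, let $a_j(X)$ count the cells of $X$ with label $p$ and original value $t_j$. Let $b_{l,j}(X)$ count those with label $l$ and any other original value. The extreme supports over all completions are
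$$S_X^\downarrow(p\mid t)=\frac{N_p^{1-d}}n\prod_j\big(E_{p,j}-a_j(X)\big),\qquad S_X^\uparrow(l\mid t)=\frac{N_l^{1-d}}n\prod_j\big(E_{l,j}+b_{l,j}(X)\big).$$
By Lemma 3.1 of Bian et al. (see also Ramoni & Sebastiani, 2001), $t$ becomes certifiably non-robust exactly when
$$S_X^\uparrow(l\mid t)\ge S_X^\downarrow(p\mid t)\quad\text{for some }l\ne p.\tag{1}$$
We then say that $X$ *breaks* $t$.

**Problem Definitions.** An *attack* is a set $X$ that breaks all $k$ test points. The set of all cells is an attack, and $\mathrm{OPT}$ denotes the minimum size of one.

## 3 Approximation Algorithms

**Theorem 3.1.** *A deterministic polynomial-time algorithm computes an integer $B$ with $B\le\mathrm{OPT}\le O(\rho(k,m))\,B$. A randomized polynomial-time algorithm finds an attack of size $O(\rho(k,m))\,B$ with probability at least $1/2$.*

An erasure can raise the support of a rival label or lower that of the predicted label. We linearize the two effects separately and then combine them in a linear program.

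**Step 1.** A *group* $\gamma$ is a nonempty set consisting of all cells with a given label, column and value. Let $\mathcal G_t$ contain the $d$ groups of label $p(t)$ that agree with $t$. Define
$$\mathrm{loss}_t(X)=-\sum_{\gamma\in\mathcal G_t}\ln\Big(1-\frac{|X\cap\gamma|}{|\gamma|}\Big)\in[0,\infty],\qquad\lambda_t(X)=\sum_{\gamma\in\mathcal G_t}\frac{|X\cap\gamma|}{|\gamma|}.$$
We always have $\lambda_t\le\mathrm{loss}_t$. If $\lambda_t\le1/2$, then also $\mathrm{loss}_t\le2\lambda_t$.

For rival labels we use *tokens* $(l,j,i)$, where $1\le i\le N_l$. Such a token stands for the $i$-th erasure in column $j$ of label $l$. For a token set $T$, let $T_l$ be its tokens of label $l$.

**Lemma 3.2.** *There are polynomial-time computable rational token weights $w_t(e)\ge0$, rational thresholds $\theta_{t,l}$, and maps $X\mapsto T(X)$ and $T\mapsto X(T)$, with $|T(X)|=|X|$ and $|X(T)|\le2|T|$, such that:*

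1. *If $X$ breaks $t$, then $w_t(T(X)_l)+\mathrm{loss}_t(X)\ge\theta_{t,l}$ for some $l\ne p(t)$.*
2. *If $w_t(T_l)+\mathrm{loss}_t(X')\ge\theta_{t,l}$ for some $l\ne p(t)$, then $X(T)\cup X'$ breaks $t$.*

Here the weight of a set is the sum of its token weights. Appendix A.1 contains the proof.

**Step 2.** The *levels* are $0$, $\infty$, and the powers of two in $[1/n,1]$. Our program has three kinds of variables, all in $[0,1]$:

- $x_e$ selects token $e$;
- $z_\gamma$ is the erased fraction of group $\gamma$;
- $y_{t,l,r}$, for $l\ne p(t)$, says that $t$ is broken through label $l$ with its loss rounded up to level $r$.

Write $Y_{t,l,r}=\sum_{r'\le r}y_{t,l,r'}$. For a budget $B$, we require, for every $t$,
$$\sum_ex_e\le B,\qquad\sum_\gamma|\gamma|z_\gamma\le B,\qquad\sum_{l,r}y_{t,l,r}=1,\tag{2}$$
$$\sum_{\gamma\in\mathcal G_t}\min\{|\gamma|,4/r\}\,z_\gamma\ge\sum_l\sum_{r'\ge r}y_{t,l,r'}\qquad(0<r<\infty),\tag{3}$$
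$$2\sum_{\gamma\in\mathcal G_t}z_\gamma\ge\sum_ly_{t,l,\infty}.\tag{4}$$
We also impose knapsack-cover inequalities in the manner of Carr et al. (2000). For every $t$, every $l\neq p(t)$, every finite $r$, and every set $S$ of tokens of label $l$ with $\Delta=\theta_{t,l}-r-w_t(S)>0$, we require
$$\sum_{e\text{ of label }l,\ e\notin S}\min\{1,w_t(e)/\Delta\}\,x_e\ge Y_{t,l,r}.\tag{5}$$

Call a point *acceptable* if it satisfies (2)–(4) and, for each $(t,l,r)$, satisfies (5) for the single set
$$S=\{e\text{ of label }l:4x_e\ge Y_{t,l,r}\},$$
provided that this set has $\Delta>0$.

**Lemma 3.3.** *An integer $B\le\mathrm{OPT}$ and an acceptable point for budget $B$ can be found in deterministic polynomial time.*

We prove this in Appendix A.2.

**Step 3.** We round the acceptable point as follows.

> **Algorithm 1: Multi-Scale Rounding.** Let $L=\lceil16\ln(8k)\rceil$. All random choices are independent.
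>
> 1. For each $t$, let $r_t$ be the least level with $\sum_lY_{t,l,r_t}\ge1/2$.
> 2. For each group $\gamma$, draw $Z_\gamma\sim\mathrm{Bin}(L|\gamma|,z_\gamma)$ and put $\min\{Z_\gamma,|\gamma|\}$ of its cells in $X'$. With probability $\min\{1,Lz_\gamma\}$, also put all of $\gamma$ in $X'$.
> 3. Set $\bar y_{t,l}=Y_{t,l,r_t}$ if $r_t<\infty$ and $l\ne p(t)$, and $\bar y_{t,l}=0$ otherwise. Let $y_l^*=\max_t\bar y_{t,l}$.
> 4. Call $(t,l)$ *relevant* if $\bar y_{t,l}\ge\max\{1/(8m),\,y_l^*/(8k)\}$. Its *scale* is the least integer $s\ge0$ with $2^sL\bar y_{t,l}\ge1$.
> 5. For each label $l$ and each scale $s$ occurring among its relevant pairs, perform a *trial* with probability $2^{-s}$. A trial puts each token $e$ of label $l$ in $T$ with probability $\min\{1,4\cdot2^sLx_e\}$.
> 6. Return $X(T)\cup X'$.

**Lemma 3.4.** *With probability at least $1/2$, Algorithm 1 returns an attack of size $O(\rho(k,m))\,B$.*

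Appendix A.3 contains the proof. Lemmas 3.3 and 3.4 together give Theorem 3.1.

**Running Time.** There are $nd$ tokens, at most $nd$ groups and $O(\log n)$ levels, so rounding takes polynomial time. The output can be checked using (1), and the rounding repeated if it fails.

## 4 Hardness of Approximation

Neither logarithm in Theorem 3.1 can be improved.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $m(k)\ge2$ be computable in unary in time $\mathrm{poly}(k)$. Suppose that, for all large $k$, a polynomial-time algorithm approximates $\mathrm{OPT}$ within $c\,\rho(k,m(k))$ on instances with binary features, $k$ test points and $m(k)$ labels. Then:*

1. *Satisfiability of a 3-CNF formula $\Phi$ can be decided in time $2^{O(\sqrt{|\Phi|})}$, so ETH fails.*
2. *If $m(k)\le(\log k)^{O(1)}$, then $\mathbf P=\mathbf{NP}$.*

The reductions are deterministic, so a randomized approximation gives the randomized versions of these conclusions.

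### 4.1 Two Labels

We first identify a covering problem that NBC can express.

**Definition 4.2 (BlockCover).** An instance has $M$ *blocks*, a set $I$ of *items*, and a list of *demands*.

- A *clause* is a triple $(l,A,r)$ consisting of a block $l$, a set $A\subseteq I$ and an integer $1\le r\le|I|$. A nonnegative vector $x=(x_l(i))$ satisfies it if $x_l(A):=\sum_{i\in A}x_l(i)\ge r$.
- A *demand* is a set of clauses in distinct blocks. It is met if at least one of them is satisfied.
- A *solution* is a vector meeting all demands. Its cost is $\sum_{l,i}x_l(i)$.

**Lemma 4.3.** *Given a BlockCover instance and an integer $W\ge1$, one can construct a binary dataset with $M+1$ labels and one test point per demand, in time polynomial in the instance size and $W$, such that:*

1. *Each $0/1$ vector of cost $w$ gives a set of $w$ cells that breaks the test points of all demands it meets.*
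2. *Each set $X$ of at most $W$ cells gives an integer vector of cost at most $|X|$ that meets the demands of all test points $X$ breaks.*

The proof, in Appendix B.1, does not depend on how ties are treated.

Set Cover is the case of one block with all thresholds equal to $1$. Its hardness therefore gives the $\Omega(\log k)$ bound for two labels.

For Example 1.1, take $k+1$ blocks, $I=\{1,2\}$ and $W=2$. Let demand $i$ consist of the clauses $(i,\{1\},1)$ and $(k+1,I,2)$.

### 4.2 Multiple Labels

The second logarithm requires a different reduction. A *Label Cover* instance $G$ is a bipartite multigraph $(U,V,\mathcal E)$ without isolated vertices, with alphabets $\Sigma_U,\Sigma_V$ and a possibly partial map $\pi_e:\Sigma_U\to\Sigma_V$ on each edge. An assignment $\sigma$ of symbols to vertices satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The largest satisfiable fraction of edges is $\mathrm{val}(G)$.

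**Theorem 4.4.** *There is an absolute constant $C_1$ with the following property. Let $K,H\ge1$ be powers of two, and put $R=2^H$ and $M=4KR$. From $G$ one can construct an integer $W_0$ and a BlockCover instance with $M$ blocks and at most $(|\mathcal E||\Sigma_V|R\,2^K)^{C_1}$ demands, such that:*

1. *If $\mathrm{val}(G)=1$, there is a $0/1$ solution of cost $W_0$.*
2. *If $\mathrm{val}(G)\le M^{-17}$, every solution costs more than $2^{-12}KH\,W_0$.*

*Both $W_0$ and the running time are polynomial in $|\Sigma_U|$ and the stated bound on the number of demands.*

The construction rests on a gadget that we call a *probe*. A probe of size $q$ samples $q$ neighbors of a right vertex and hashes the right alphabet to $q$ blocks. Each symbol chosen at a sampled neighbor votes for the block to which its projection is hashed. The probe is passed if some block collects $q$ votes from its own items. Three observations explain the gap.

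- **O1:** A satisfying assignment sends all votes to the same block. It therefore passes probes of every size, using one item per vertex and block.
- **O2:** Without agreement among neighbors, a solution must concentrate its mass on a block, on a vertex, or on a projected symbol. Each concentration is cost-effective only near one value of $q$. Using all sizes $q=2,4,\dots,2^H$ costs a factor $H$.
- **O3:** A demand splits the right alphabet into $K$ parts and probes each separately. A satisfying assignment passes the probe of one part. Without agreement, each part receives only about a $1/K$ share of the mass, which costs a factor $K$.

Appendix B.2 turns these observations into a proof. Appendix B.3 derives Theorem 4.1 by taking $K=\Theta(\log k)$ and $R$ as large as the number of labels permits, up to a small power of $k$.

## 5 Related Work

**Certifiable Robustness.** Ramoni & Sebastiani (2001) bound NBC predictions over incomplete training data. Karlaš et al. (2020) study the corresponding problem for nearest neighbors. Detavernier & De Bock (2026) quantify the robustness of NBC under perturbations of its local distributions.

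**Data Poisoning.** The closest work is Bian et al. (2024), who introduced the problem, the single-point algorithm, the union heuristic and a reduction from Vertex Cover. We know of no earlier polylogarithmic approximation or superconstant hardness for this problem. Chen et al. (2022) prove NP-hardness for collective poisoning certificates of bagging.

**Covering Algorithms.** Covering integer programs with $k$ constraints and multiplicity bounds admit an $O(\log k)$-approximation (Kolliopoulos & Young, 2005). Knapsack-cover inequalities, and the device of checking only those needed for rounding, come from Carr et al. (2000). Our constraints additionally contain a disjunction over labels and a loss term shared by the alternatives.

**Hardness of Approximation.** The use of partitions to obtain a logarithmic gap follows Lund & Yannakakis (1994) and Feige (1998). The idea that a planted solution can succeed at all geometric scales at once appears in the hardness of Unique Coverage (Demaine et al., 2008). Halperin & Krauthgamer (2003) obtain $\log^{2-\varepsilon}k$ hardness for Group Steiner Tree by a recursive construction. Our Lemma B.1 is an elementary injective variant of hitting sets for combinatorial rectangles (Linial et al., 1997).

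## 6 Conclusion, Limitations, and Future Work

The ratio $\Theta(k)$ of the union heuristic can be improved to $O(\rho(k,m))$ and, under ETH, no further.

The threshold is a function of $k$ and $m$, with the number of features unrestricted. In the ETH reduction, that number can be superpolynomial in $k$. Better ratios may be possible with few features. The algorithm uses the ellipsoid method, and we make no claim about its practical speed. It remains open whether $\mathbf P\ne\mathbf{NP}$ alone gives the lower bound for every $m$. Our reduction would give this under the Projection Games Conjecture (Moshkovitz, 2015).

## A Missing Details in Section 3

### A.1 Proof of Lemma 3.2

**Taking logarithms.** Put $\varepsilon=n^{-2d}$. Let $\psi(a)=\ln a$ for integers $a\ge1$, and $\psi(0)=\ln\varepsilon$. The increments of $\psi$ are positive and nonincreasing. Define
$$\mathrm{gain}_{t,l}(X)=\sum_j\big[\psi(E_{l,j}+b_{l,j}(X))-\psi(E_{l,j})\big],$$
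$$\theta^\circ_{t,l}=(d-1)\ln\frac{N_l}{N_p}+\sum_j\big[\psi(E_{p,j})-\psi(E_{l,j})\big].$$
Let $D=\mathrm{gain}_{t,l}(X)+\mathrm{loss}_t(X)-\theta^\circ_{t,l}$. We claim that
$$S_X^\uparrow(l\mid t)\ge S_X^\downarrow(p\mid t)\ \Rightarrow\ D\ge0,\qquad S_X^\uparrow(l\mid t)<S_X^\downarrow(p\mid t)\ \Rightarrow\ D\le-\varepsilon.\tag{6}$$
There are three cases.

- If $S^\downarrow_X=0$, then $D=\infty$.
- If both supports are positive, then $e^D=S_X^\uparrow/S_X^\downarrow$. This is a ratio of positive integers at most $n^{2d}$, so it is either at least $1$ or at most $1-\varepsilon$.
- If $S_X^\uparrow=0<S_X^\downarrow$, then $e^D\le n^{2d-2}\varepsilon\le1/4$.

**Constructing the maps.** Give token $(l,j,i)$ the weight
$$w_t^\circ(l,j,i)=\psi(\min\{N_l,E_{l,j}+i\})-\psi(\min\{N_l,E_{l,j}+i-1\}),$$
which is nonnegative and nonincreasing in $i$.

If $X$ has $i$ cells in column $j$ of label $l$, put the first $i$ tokens of $(l,j)$ in $T(X)$. Since $E_{l,j}+b_{l,j}(X)\le\min\{N_l,E_{l,j}+i\}$, we obtain $w_t^\circ(T(X)_l)\ge\mathrm{gain}_{t,l}(X)$.

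Conversely, suppose $T$ has $i$ tokens of $(l,j)$. Sort the cells of that label and column by value, and put the first $i$ and the last $i$ in $X(T)$. For every $t$, the cells with value $t_j$ form an interval in this order, so $b_{l,j}(X(T))\ge\min\{i,N_l-E_{l,j}\}$. Any $i$ tokens of $(l,j)$ weigh at most as much as the first $i$. Hence $\mathrm{gain}_{t,l}(X(T))\ge w_t^\circ(T_l)$.

**Rounding the coefficients.** Obtain $w_t$ by rounding $w_t^\circ$ up, and $\theta_{t,l}$ by rounding $\theta^\circ_{t,l}$ down, each by at most $\varepsilon/(2nd+2)$. This needs polynomially many bits. Part 1 follows from (6).

Gain and loss are monotone in the erased set. The hypothesis of part 2 therefore gives $D\ge-\varepsilon/2$ for the set $X(T)\cup X'$. By (6), this set breaks $t$. ∎

### A.2 Proof of Lemma 3.3

We first show that (2)–(5) is feasible for $B=\mathrm{OPT}$. Take an optimal attack $X$. Let $x$ be the indicator vector of $T(X)$, and let $z_\gamma=|X\cap\gamma|/|\gamma|$.

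For each $t$, choose a label $l$ as in Lemma 3.2(1), and put $\lambda=\lambda_t(X)$. Choose level $r=0$ if $\lambda=0$ and $r=\infty$ if $\lambda>1/2$. Otherwise choose the power of two with $r/4<\lambda\le r/2$, which is a level because $1/n\le\lambda\le1/2$. In all cases $\mathrm{loss}_t(X)\le r$. Set this $y_{t,l,r}$ to $1$ and the others to $0$.

Constraints (2) and (4) are immediate.

If the right side of (3) is $1$ for a level $r$, then $\lambda>r/4$. If a group in $\mathcal G_t$ of size at most $4/r$ contains an erased cell, it alone contributes at least $1$ to the left side. Otherwise the left side equals $4\lambda/r>1$.

If the right side of (5) is $1$, then $w_t(T(X)_l)\ge\theta_{t,l}-r$. The selected tokens outside $S$ therefore weigh at least $\Delta$, which gives (5).

Now run the ellipsoid method (Grötschel et al., 1988) for each $B=0,1,\dots,nd$ in turn. If a queried point is acceptable, stop. Otherwise the acceptability test supplies a violated constraint of polynomial bit length, which serves as a separating inequality. In polynomial time, each run either finds an acceptable point or proves the full program infeasible. We therefore stop at some $B\le\mathrm{OPT}$. ∎

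### A.3 Proof of Lemma 3.4

We use the Chernoff bound $\Pr[Z<(1-\delta)\mu]\le e^{-\delta^2\mu/2}$ for a sum $Z$ of independent $[0,1]$ variables with mean at least $\mu$.

**The loss reaches $r_t$.** By the choice of $r_t$, the variables $y_{t,l,r}$ with $r\ge r_t$ sum to at least $1/2$. We show that $\mathrm{loss}_t(X')\ge r_t$ except with probability $e^{-L/16}$. This is trivial if $r_t=0$.

If $r_t=\infty$, then (4) gives $\sum_{\gamma\in\mathcal G_t}z_\gamma\ge1/4$. Except with probability $e^{-L/4}$, some group of $\mathcal G_t$ is erased entirely, and the loss is infinite.

Otherwise consider $Z=\sum_{\gamma\in\mathcal G_t}\min\{1,4/(r_t|\gamma|)\}Z_\gamma$. By (3), its mean is at least $L/2$. Except with probability $e^{-L/16}$, we have $Z\ge L/4\ge4$, and hence $\sum_{\gamma\in\mathcal G_t}Z_\gamma/|\gamma|\ge r_t$. Then either a group of $\mathcal G_t$ is erased entirely or $\lambda_t(X')\ge r_t$.

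**One trial.** Let $r_t<\infty$ and $y=\bar y_{t,l}>0$. Suppose each token of label $l$ is selected independently with probability at least $\min\{1,4qx_e/y\}$, where $q\ge1$ is an integer. We claim that
$$\Pr[w_t(T_l)<\theta_{t,l}-r_t]\le e^{-q}.\tag{7}$$

For $q=1$, every token of $S=\{e\text{ of label }l:4x_e\ge y\}$ is selected. If $\Delta\le0$, we are done. Otherwise, by (5), the sum of $\min\{1,w_t(e)/\Delta\}$ over the other selected tokens has mean at least $4$. It falls below $1$ with probability at most $e^{-9/8}$.

For general $q$, the selection stochastically dominates the union of $q$ independent selections with probabilities $\min\{1,4x_e/y\}$. This proves (7).

**All labels.** Let $(t,l)$ be relevant with scale $s$, and put $y=\bar y_{t,l}$. If $s=0$, then (7) with $q=\lfloor Ly\rfloor$ bounds the failure probability of label $l$ by $e^{-Ly/2}$. If $s\ge1$, the trial occurs with probability $2^{-s}>Ly/2$ and then succeeds with probability at least $1/2$. In both cases label $l$ fails with probability at most $e^{-Ly/4}$.

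Since $\sum_ly_l^*\le k$, the irrelevant labels contribute at most $1/8+1/8$ to $\sum_l\bar y_{t,l}\ge1/2$. The relevant labels thus contribute at least $1/4$, and all of them fail with probability at most $e^{-L/16}$. By Lemma 3.2(2), the output is an attack except with probability $2ke^{-L/16}\le1/4$.

**Cost.** For a fixed label, the relevant values $\bar y_{t,l}$ are at least $1/(8m)$ and lie within a factor $8k$ of one another. The number of its scales is therefore at most
$$J=2+\min\{\log(8k),\log(1+8m/L)\},$$
and $LJ=O(\rho(k,m))$.

Each scale of label $l$ contributes at most $4L\sum_{e\text{ of label }l}x_e$ tokens in expectation. Hence $\mathbb E|X(T)|\le8LJB$. Also $\mathbb E|X'|\le2LB$. By Markov's inequality, the output has more than $40LJB$ cells with probability at most $1/4$. ∎

## B Missing Details in Section 4

### B.1 Proof of Lemma 4.3

**Constructing the dataset.** Let $N$ be the least power of two with $N\ge16W$. The labels are $0,1,\dots,M$, each with $N$ rows. Every label $l\ge1$ *owns* two kinds of columns:

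- an *item column* for each $i\in I$, in which exactly one row of label $l$ has value $1$;
- $12|I|\log N$ *calibration columns*, in each of which $9N/16$ rows of label $l$ have value $1$.

In every column, each label other than the owner has $N/2$ ones. Consequently,
$$\frac{S(l\mid t)}{S(0\mid t)}=\prod_{j\text{ owned by }l}\frac{2E_{l,j}}N.$$

**Constructing the test points.** Fix a demand and a block $l$. Let $(l,A,r)$ be its clause in that block, taking $A=\emptyset$ and $r=1$ if there is none. In the item columns of $l$, let $t$ be the indicator vector of $A$. These columns contribute a factor between $N^{-|I|}$ and $2^{|I|}$.

A calibration column contributes $7/8$ if $t_j=0$ and $9/8$ if $t_j=1$. Since $(8/7)^6>(9/8)^6>2$, the ratio is at most $2^{-r}$ when all calibration values are $0$, and at least $1$ when all are $1$. Changing one value from $0$ to $1$ multiplies it by $9/7$. We can therefore choose the values so that
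$$1.1\cdot2^{-r}\le\frac{S(l\mid t)}{S(0\mid t)}\le1.5\cdot2^{-r}.\tag{8}$$
In particular, every test point is predicted to have label $0$.

Columns with $N/2$ ones in every label do not affect (8) or the argument below. We append such columns to make the test points distinct. Rows can be made distinct too: append the bits of each row's index within its label, and the XOR of each bit of the label with the lowest index bit.

**Part 1.** Whenever $x_l(i)=1$, erase one cell of label $l$ and value $0$ in the corresponding item column. For $i\in A$, the maximal count rises from $1$ to $2$. If $x_l(A)\ge r$, then (8) gives $S_X^\uparrow(l\mid t)\ge1.1\,S_X^\downarrow(0\mid t)$.

**Part 2.** Let $x_l(i)$ count the erased cells of label $l$ in its item column $i$. The item columns in $A$ multiply the support of $l$ by at most $\prod_{i\in A}(1+x_l(i))\le2^{x_l(A)}$.

Every other count in the supports of $l$ and $0$ starts at $7N/16$ or more and stays above $N/4$. Each erasure changes at most one of these counts, by one. Together, these changes multiply the ratio by at most $(1+4/N)^W\le e^{1/4}$. Thus
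$$\frac{S_X^\uparrow(l\mid t)}{S_X^\downarrow(0\mid t)}\le1.5\,e^{1/4}\,2^{x_l(A)-r}<2^{x_l(A)-r+1}.$$
If $X$ breaks $t$ through $l$, integrality forces $x_l(A)\ge r$. ∎

Both values survive in every column after at most $W$ erasures. The hardness results therefore also hold if completions may use only values still present in the data.

### B.2 Proof of Theorem 4.4

We need two lemmas. The first keeps the number of demands singly exponential in $K$.

**Lemma B.1.** *For $K$ a power of two, one can construct in time $2^{O(K)}$ a family $\mathcal F$ of injections $[K]\to\mathbb Z_{4K}$ with the following property. Whenever $J_1,\dots,J_K\subseteq\mathbb Z_{4K}$ each have size at least $3K$, some $f\in\mathcal F$ has $f(i)\in J_i$ for all $i$.*

*Proof.* Build maps in rounds. When $K'$ indices remain, choose $\lceil K'/2\rceil$ of them and a shift $\tau\in\mathbb Z_{4K}$, and set $f(i)=i+\tau$ on the chosen indices. This yields at most $(4K)^{1+\log K}4^K=2^{O(K)}$ maps. Let $\mathcal F$ consist of the injective ones.

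Given the sets $J_i$, we choose the rounds greedily. Each remaining index $i$ has at least $2K$ unused elements in $J_i$, so a uniform shift sends it to one with probability at least $1/2$. Some shift therefore works for $\lceil K'/2\rceil$ remaining indices, and their images are distinct. ∎

The second lemma makes O2 precise.

**Lemma B.2.** *Let $F,P$ be finite sets and $\xi:F\times P\to\mathbb R_{\ge0}$. Put $\nu(b)=\mathbb E_z\xi(z,b)$ for uniform $z\in F$, and $\mu=\sum_b\nu(b)$. Let $z_1,\dots,z_q$ be pairwise independent and uniform in $F$. Independently of them, let $(\chi_b)_{b\in P}$ be pairwise independent Bernoulli variables of mean $1/q$. Define*
$$p_q=\Pr\Big[\sum_{i=1}^q\sum_{b\in P}\xi(z_i,b)\chi_b\ge q\Big].$$
*Then*
$$\sum_{q\in\{2,4,\dots,2^H\}}q\,p_q\le12\mu+H\sum_b\nu(b)^2.$$

*Proof.* Let $\Lambda(z)=\sum_b\xi(z,b)$ and $\phi_a(w)=\min\{w^2/a,a\}$. We claim that
$$q\,p_q\le\mathbb E_z\sum_b\phi_q(\xi(z,b))+\mathbb E_z\phi_{q^2}(\Lambda(z))+\phi_q(\mu)+\sum_b\nu(b)^2.\tag{9}$$
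If $\mu\ge q$, then $\phi_q(\mu)=q$ and (9) is trivial. Assume $\mu<q$, and consider two exceptional events.

- Some $\Lambda(z_i)$ is at least $q^2$. This has probability at most $q\Pr_z[\Lambda(z)\ge q^2]$.
- Some pair $(i,b)$ has $\xi(z_i,b)\ge q$ and $\chi_b=1$. This has probability at most $\mathbb E_z|\{b:\xi(z,b)\ge q\}|$.

Outside these events, the sum defining $p_q$ equals $Z=\sum_{i,b}\xi'(z_i,b)\chi_b$, where
$$\xi'(z,b)=\xi(z,b)\,\mathbf 1[\xi(z,b)<q,\ \Lambda(z)<q^2].$$
Expand $Z^2$ over pairs $(i,b),(i',b')$, and distinguish whether $i=i'$ and whether $b=b'$. Pairwise independence gives
$$q\Pr[Z\ge q]\le\frac{\mathbb EZ^2}q\le\frac{\mathbb E_z\sum_b\xi'(z,b)^2}q+\frac{\mathbb E_z\big(\sum_b\xi'(z,b)\big)^2}{q^2}+\sum_b\nu(b)^2+\frac{\mu^2}q.$$
The first two terms are bounded by the quadratic branches of $\phi_q$ and $\phi_{q^2}$ in (9). The two exceptional probabilities, multiplied by $q$, are bounded by the constant branches. This proves (9).

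If $a$ ranges over distinct powers of two, then
$$\sum_a\phi_a(w)=\sum_{a\le w}a+\sum_{a>w}w^2/a\le4w.$$
Summing (9) over $q$, each of its first three terms therefore contributes at most $4\mu$. ∎

**Normalizing the game.** Put $\Gamma=M^4$. Replace each $u\in U$ by $\Gamma\deg(u)$ copies, forming a set $U'$ of size $\Gamma|\mathcal E|$. Throughout, a random $v\in V$ is drawn proportionally to its degree. Given $v$, draw a uniform incident edge and a uniform copy of its left endpoint. For random $v$, the resulting copy is uniform in $U'$.

Let $F$ be the smallest field of characteristic two with size $Q\ge\max\{\Gamma|\mathcal E|^2,|\Sigma_V|\}$. Given $v$, each outcome (edge, copy) has some probability $\kappa\ge1/Q$. Assign an outcome to every $z\in F$, using each outcome at most $\lceil\kappa Q\rceil\le2\kappa Q$ times. Write $u(v,z)$ for the assigned copy and $\pi_{v,z}$ for the map on the assigned edge. For uniform $z$, we have:

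- **(N1)** $\Pr_{v,z}[u(v,z)=u]\le2/|U'|$ for every $u\in U'$.
- **(N2)** $\Pr_z[u(v,z)=u]\le2/\Gamma$ for every $v$ and every $u\in U'$.
- **(N3)** Every assignment $\sigma$ to $U'\cup V$ has $\Pr_{v,z}[\pi_{v,z}(\sigma(u(v,z)))=\sigma(v)]\le2\,\mathrm{val}(G)$.

For (N3), note that taking the symbol of a random copy of each left vertex gives a randomized assignment for $G$.

All pairwise independent choices below use a random affine function on $F$, evaluated at distinct points and truncated to the required number of bits. Such a choice is specified by two field elements.

**Constructing probes.** The items are $I=U'\times\Sigma_U$. Divide the $M$ blocks into $4K$ *banks* of $R$ blocks each, indexed by $\mathbb Z_{4K}$.

A probe is specified by a vertex $v$, a set $P\subseteq\Sigma_V$, a bank $j$ and a seed $\omega\in F^6$. Separate coordinates of the seed determine:

1. a uniform size $q\in\{2,4,\dots,R\}$;
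2. a uniform part $Y$ of a fixed partition of bank $j$ into sets of size $q$;
3. a map $h:\Sigma_V\to Y$ with uniform, pairwise independent values;
4. uniform, pairwise independent $z_1,\dots,z_q\in F$.

Let $r$ be the number of distinct copies among the $u(v,z_i)$. For each $l\in Y$, the probe contains the clause $(l,A_l,r)$, where
$$A_l=\{(u(v,z_i),a):i\le q,\ \pi_{v,z_i}(a)\in P,\ h(\pi_{v,z_i}(a))=l\}.$$
A vector *passes* the probe if it satisfies one of these clauses.

**Constructing demands.** Fix distinct elements $\zeta_j\in F$, one for each bank. Create one demand for every choice of:

- a vertex $v\in V$;
- a map $g:\Sigma_V\to[K]$ from the pairwise independent family;
- seeds $\omega,\omega'\in F^6$;
- an injection $f\in\mathcal F$.

The demand is the union, over $i\in[K]$, of the probes
$$\big(v,\ g^{-1}(i),\ f(i),\ \omega+\zeta_{f(i)}\omega'\big).$$
Its clauses lie in distinct blocks because $f$ is injective. There are $|V|Q^{14}|\mathcal F|$ demands, which is within the claimed bound. Put $W_0=M|U'|$.

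**Completeness.** Let $\sigma$ satisfy all edges, and extend it to the copies. In every block, select the items $(u,\sigma(u))$. This costs $W_0$.

Given a demand, take its probe with index $i=g(\sigma(v))$, and within that probe the block $l=h(\sigma(v))$. The set $A_l$ contains the selected item of every sampled copy, so this clause is satisfied.

**Soundness.** Assume $\mathrm{val}(G)\le M^{-17}$. Put $\beta=2^{-12}KH$, and let $x\ge0$ have cost at most $\beta W_0$. We find an unmet demand in four steps. Expectations over $l$ are uniform over all blocks. Recall that $M\ge8$.

**Step 1: choosing $v$.** Call a pair $(l,u)$ *heavy* if $\sum_ax_l(u,a)>\Gamma$. Let $\tilde x$ be $x$ with all entries of heavy pairs set to zero. Define
$$\xi_{l,v}(z,b)=\sum_{a:\,\pi_{v,z}(a)=b}\tilde x_l(u(v,z),a),\qquad\nu_{l,v}(b)=\mathbb E_z\xi_{l,v}(z,b).$$

Fix $l$. Independently assign symbol $a$ to $u$ with probability at least $\tilde x_l(u,a)/\Gamma$, and symbol $b$ to $v$ with probability at least $\nu_{l,v}(b)/\Gamma$. This is possible because these bounds sum to at most $1$ at each vertex. By (N3),
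$$\Gamma^{-2}\,\mathbb E_v\sum_b\nu_{l,v}(b)^2\le2M^{-17}.$$
By (N1), we also have $\mathbb E_{v,l,z}\sum_ax_l(u(v,z),a)\le2\beta$.

Average the first bound over $l$, and apply Markov's inequality to both. Some vertex $v$ satisfies
$$\mathbb E_{l,z}\sum_ax_l(u(v,z),a)\le6\beta,\qquad\mathbb E_l\sum_b\nu_{l,v}(b)^2\le\eta:=6M^{-9}<2^{-24}.\tag{10}$$
Fix this $v$ and omit it from the subscripts.

**Step 2: choosing $g$.** Put $\bar\nu=\mathbb E_l\nu_l$. By (10) and Jensen's inequality, $\sum_b\bar\nu(b)\le6\beta$ and $\sum_b\bar\nu(b)^2\le\eta$.

For random $g$, the mass $\bar\nu(g^{-1}(i))$ has mean at most $6\beta/K$ and variance at most $\eta/K$. Since $\beta/K\ge2^{-12}$, Chebyshev's inequality shows that it exceeds $7\beta/K$ with probability at most $2^{24}\eta/K<1/K$. We can therefore fix $g$ so that every part $P_i=g^{-1}(i)$ has
$$\bar\nu(P_i)\le7\beta/K.\tag{11}$$

**Step 3: most probes fail.** Fix $i$, and draw a probe for $(v,P_i)$ with a uniform bank and a uniform seed. Conditional on $q$, a uniform member of $Y$ is a uniform block, independent of $z_1,\dots,z_q$.

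By (N2), two sampled copies coincide with probability at most $R^2/\Gamma$. By (10) and a union bound, some block of $Y$ forms a heavy pair with some sampled copy with probability at most $6\beta R^2/\Gamma$. Each of $1$, $\beta$ and $R$ is at most $M/4$, so these two bounds sum to at most $7/(64M)\le7/512$.

Outside these two events, the clause in block $l$ is satisfied exactly when
$$\sum_{i'=1}^q\sum_{b\in P_i}\xi_l(z_{i'},b)\,\mathbf 1[h(b)=l]\ge q.$$
Conditional on $q$ and on any $Y$ containing $l$, this inequality has the form in Lemma B.2. Let $p_{l,q}$ be its probability. A union bound over $Y$, followed by Lemma B.2 and (10), shows that it holds for some $l\in Y$ with probability at most
$$\frac1H\sum_qq\,\mathbb E_l\,p_{l,q}\le\frac{12\,\bar\nu(P_i)}H+\eta.$$
By (11), the probability that $x$ passes the probe is thus at most
$$\frac{84}{4096}+2^{-24}+\frac7{512}<\frac1{16}.\tag{12}$$

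**Step 4: choosing the seeds and $f$.** Draw $\omega,\omega'$ uniformly and independently. The bank seeds $\omega+\zeta_j\omega'$ are uniform and pairwise independent.

Let $T_i$ count the banks $j$ for which $x$ passes the probe $(v,P_i,j,\omega+\zeta_j\omega')$. By (12), $\mathbb ET_i\le K/4$. Pairwise independence gives $\operatorname{Var}T_i\le K/4$. Hence
$$\Pr[T_i>K]\le\frac{K/4}{(3K/4)^2}=\frac4{9K}.$$
Some choice of $\omega,\omega'$ therefore has $T_i\le K$ for every $i$.

Each part now has at least $3K$ banks in which its probe fails. Lemma B.1 supplies an $f\in\mathcal F$ that sends every part to such a bank. The vector $x$ does not meet the demand $(v,g,\omega,\omega',f)$. ∎

### B.3 Proof of Theorem 4.1

We use three published reductions from a 3-CNF formula $\Phi$. A Label Cover reduction has *soundness* $\delta$ if it produces value $1$ for satisfiable formulas and value at most $\delta$ otherwise.

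- **(R1)** (Moshkovitz & Raz, 2010; see also Moshkovitz, 2015.) There is a constant $a$ such that, for $|\Phi|^{-1/a}\le\delta\le1/2$, soundness $\delta$ is achieved with at most $|\Phi|^a$ edges and alphabets of size at most $2^{\delta^{-a}}$. The running time is polynomial in $|\Phi|$ and the alphabet size.
- **(R2)** (Dinur & Steurer, 2014, Corollary 1.4.) For every constant $\alpha$, soundness $(\log|\Phi|)^{-\alpha}$ is achieved in polynomial time with polynomial-size alphabets.
- **(R3)** (A weak form of the reduction behind Dinur & Steurer, 2014, Corollary 1.5.) For absolute constants $c_0,C_0>0$, a polynomial-time reduction produces a Set Cover instance with at most $|\Phi|^{C_0}$ elements and an integer $W_0$. The optimum is at most $W_0$ if $\Phi$ is satisfiable, and exceeds $c_0W_0\log|\Phi|$ otherwise.

We may assume that $|\Phi|$ is large.

**Shrinking the right alphabet.** For part 1, apply (R1) with $\delta_0=|\Phi|^{-1/(2a)}$. This takes time $2^{O(\sqrt{|\Phi|})}$. We then apply the standard alphabet reduction by an error-correcting code (see Dinur & Harsha, 2013).

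View the bits of each right symbol as the coefficients of a polynomial of degree less than $|\Phi|$, over a field of size between $|\Phi|/\delta_0$ and $2|\Phi|/\delta_0$. Replace each right vertex by one copy per field element. On the edges of that copy, compose the projections with evaluation at that element. This preserves value $1$.

Suppose the old value is at most $\delta_0$, and fix a left assignment. Two independent edges at a random old right vertex have equal, defined projections with probability at most $\delta_0$. Distinct polynomials agree on at most a $\delta_0$ fraction of the field, so the corresponding probability in the new game is at most $2\delta_0$. By Cauchy–Schwarz, the new value is at most $\sqrt{2\delta_0}$.

**Choosing parameters.** Use this game for part 1, and the game from (R2) for part 2. In both cases, choose an integer $n_0=\mathrm{poly}(|\Phi|)$ with $n_0\ge\max\{|\Phi|,|\mathcal E||\Sigma_V|\}$. In part 1, the soundness is $\delta=n_0^{-\Omega(1)}$, with an absolute implied constant. In part 2, it is $\delta=(\log n_0)^{-\alpha}$ for any constant $\alpha$ of our choice.

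Let $k=n_0^C$ for an absolute integer $C\ge\max\{1,C_0,3C_1\}$, and let $m=m(k)$. Let $K$ be the largest power of two with $K\le\log n_0$, so that $K=\Theta(\log k)$.

*Case $m\le8K$.* Here $\rho(k,m)=O(\log k)$. Pad $\Phi$ to size $n_0$ and apply (R3). This gives a one-block instance with at most $k$ demands. Its gap for integer solutions is $c_0\log n_0=\Omega(\rho(k,m))$.

*Case $m>8K$.* Put $m'=\min\{m-1,\delta^{-1/17},n_0\}$. In part 2, choose $\alpha$ large enough that $m'=m-1$. In both parts, $m'\ge8K$. Let $H$ be the largest power of two with $4K2^H\le m'$. Then
$$H\ge\max\big\{1,\tfrac12\log(m'/(4K))\big\}.$$
Theorem 4.4 applies, because $M\le m'$ implies $\delta\le M^{-17}$. It produces at most $m-1$ blocks, at most $n_0^{3C_1}\le k$ demands, and gap $2^{-12}KH$.

If $m'=m-1$, then $H=\Omega(\log(2+m/\log k))$. Otherwise we are in part 1 and $m'=k^{\Omega(1)}$, so $H=\Omega(\log k)$. In either event the gap is $\Omega(\rho(k,m))$.

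**Finishing the reduction.** In both cases we have a gap $\Xi=\Omega(\rho(k,m))$ with an absolute implied constant. Add unused blocks and repeat demands until there are exactly $m-1$ blocks and $k$ demands. Apply Lemma 4.3 with $W=\lceil\Xi W_0\rceil$.

The resulting binary instance has $k$ test points and $m(k)$ labels. It has $\mathrm{OPT}\le W_0$ if $\Phi$ is satisfiable, and $\mathrm{OPT}>\Xi W_0$ otherwise. For a sufficiently small absolute $c$, the assumed algorithm distinguishes these outcomes. The total time is $2^{O(\sqrt{|\Phi|})}$ in part 1 and polynomial in part 2. ∎
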